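\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the scope of canonical duality theory:\\ spurious local minimizers and NP-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract} Canonical duality theory (CDT) deals with minimizing
$q_0+V\circ q$, where $q_0$ and $q$ are quadratic and $V$ is convex. DY Gao
conjectured that the failure of the canonical dual is a criterion for
NP-hardness. We fix the quadratic structure, assumed to admit a strictly convex
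Lagrangian, and let $V$ and the linear part of $q_0$ vary. One integer $e$,
essentially a corank minus a number of nonzero curvatures, then governs the
whole class. All local minimizers of all its problems are global exactly when
$e\geq2$. For $e\geq1$, the least Morse index of a non-optimal critical point is
$e-1$. Problems assembled from copies of the structure are solved by the
canonical dual in polynomial time if $e\geq1$, and are NP-hard to approximate if
$e\leq0$. This proves a precise form of Gao's conjecture.

\section{Introduction}

In his exposition of CDT, DY Gao singles out the following statement
\cite[Sect.~3.1]{Gao}:

\medskip
``Only the geometrical nonlinearity leads to nonconvexity in optimization,
bifurcation in analysis, chaos in dynamics, and NP-hard problems in complex
systems.''
\medskip

For the function $q_0+V\circ q$, the geometrical nonlinearity is the quadratic
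map $q$. The convex function $V$ describes the material, and the linear part of
$q_0$ is the load. Section 3.3 of \cite{Gao} discusses conjectures which tie
NP-hardness to the absence of dual solutions with a convex Lagrangian.

Z\u{a}linescu \cite{Zal} put the local and global assertions of CDT for such
functions on a rigorous basis. His results begin with a given critical pair at
which the Hessian of the Lagrangian is positive semidefinite or negative
definite. They do not say which geometrical nonlinearities lead to local
minimizers that are not global (\emph{spurious} ones), or which lead to NP-hard
problems.

Our aim is to answer both questions. Consider the multipliers for which the
Lagrangian is convex. At a general boundary point of this convex set, take the
corank of the Hessian and subtract the number of nonzero principal curvatures of
the boundary; a correction is needed if $q$ has linear terms. Let $e$ be the
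least value obtained. There are three cases.

-- If $e\geq2$, there is never a duality gap and never a spurious local minimizer.

-- If $e=1$, there is never a duality gap, but spurious local minimizers occur.

-- If $e\leq0$, both occur, and coupling copies of the problem gives an NP-hard class.

So, unless P $=$ NP, no method solves one of these classes in polynomial time if
the canonical dual does not. A single instance cannot be NP-hard, and the
formulation of Gao's conjecture in terms of classes is ours. The precise
statement is Theorem \ref{main}. Earlier work is discussed in Section \ref{rel}.

\section{Preliminaries}

Our notation follows \cite{Zal}. The problem is

\medskip
$(P)$ $~~\min$ $f(x):=q_0(x)+V(q(x))$ ~s.t. $x\in\R^n$,
\medskip

\noindent where $V:\R^m\to\R\cup\{\infty\}$ is proper, convex and lower
semicontinuous, $q:=(q_1,\dots,q_m)^T$, and
$q_i(x):=\frac12\ip{x}{A_ix}-\ip{b_i}{x}+c_i$ with $A_i$ symmetric
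$(i\in\overline{0,m})$ and $c_0:=0$. The \emph{system}
$(A_0,\dots,A_m;b_1,\dots,b_m)$ is fixed. The \emph{data}, namely the load $b_0$
and $c:=(c_1,\dots,c_m)^T$, vary. The Jacobian $q'(x)$ does not depend on the
data. For $v,\sigma\in\R^m$ set
\begin{gather*}
A_v:=\sum\nolimits_{i=1}^m v_iA_i,\quad b_v:=\sum\nolimits_{i=1}^m v_ib_i,\quad
A(\sigma):=A_0+A_\sigma,\quad b(\sigma):=b_0+b_\sigma,\\
L(x,\sigma):=q_0(x)+\ip{q(x)}{\sigma},\quad \Xi(x,\sigma):=L(x,\sigma)-V^*(\sigma),
\quad N(\sigma):=\ker A(\sigma),\\
Y:=\{\sigma\mid A(\sigma)\succeq0\},\quad Y^+:=\{\sigma\mid A(\sigma)\succ0\},\quad
S^+:=Y^+\cap\dom V^*,
\end{gather*}
where $V^*$ is the Fenchel conjugate. For convex analysis we refer to \cite{Roc}.

Throughout, $\Omega\subset\R^m$ is an open convex set, and \emph{we assume that
$\Omega\cap Y^+\neq\emptyset$}. Then $\inte Y=Y^+$. We fix a rational point
$\sigma^+\in\Omega\cap Y^+$ and set
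\[
P:=A(\sigma^+),\quad \|z\|_P^2:=\ip{z}{Pz},\quad
\mu(\tau):=\min\{\ip{z}{A(\tau)z}\mid\|z\|_P=1\}.
\]
We call $V$ \emph{admissible} if $\dom V^*\subset\cl\Omega$ and
$S^+\neq\emptyset$, and \emph{full} if $\inte(\dom V^*)=\Omega$. Full functions
are admissible, and the support function of $\Omega$ is full. In the main case
$\Omega=\R^m$, the strongly convex quadratic functions are full, as is the
indicator of $\{0\}$ (equality constraints). For $\Omega=(0,\infty)^m$, both
$\sum_i\exp y_i$ and the indicator of $\R^m_-$ (inequality constraints) are full.

Let $V$ be admissible. Then $f$ is coercive, because $f\geq\Xi(\cdot,\sigma)$ for
$\sigma\in S^+$. The dual function $D(\sigma):=\inf_x\Xi(x,\sigma)$ is concave,
and the dual value is $d:=\sup_{S^+}D$. By concavity along a segment ending in
$S^+$,
\begin{equation}\label{weak}
D(\sigma)\leq d\leq\inf f\quad\forall\sigma\in Y\cap\dom V^*.
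\end{equation}
If $\sigma\in Y\cap\dom V^*$ and $A(\sigma)x^0=b(\sigma)$, then
$f\geq\Xi(\cdot,\sigma)\geq\Xi(x^0,\sigma)=D(\sigma)$, and
\begin{equation}\label{eq}
f(x)=D(\sigma)\Longleftrightarrow
\left[x\in x^0+N(\sigma)~\wedge~q(x)\in\partial V^*(\sigma)\right].
\end{equation}
If $\tau\in\partial V(q(x))$, then $f(x)=\Xi(x,\tau)$. Expanding
$\Xi(\cdot,\tau)$ at $x$ we get
\begin{equation}\label{lower}
f(x')\geq f(x)+\ip{\nabla_xL(x,\tau)}{x'-x}+\tfrac12\mu(\tau)\|x'-x\|_P^2
\quad\forall x'\in\R^n.
\end{equation}
If $V$ is differentiable at $q(x)$ and $\tau=\nabla V(q(x))$, then
$\nabla f(x)=\nabla_xL(x,\tau)$. For $z\in\ker q'(x)$ one has
$q(x+tz)-q(x)=O(t^2)$, and so
\begin{equation}\label{second}
f(x+tz)=f(x)+t\ip{\nabla f(x)}{z}+\tfrac12t^2\ip{z}{A(\tau)z}+o(t^2).
\end{equation}

We treat nonsmooth $V$ through the Moreau envelopes
$V_l(y):=\min_{y'}\{V(y')+\frac l2\|y-y'\|^2\}$, $l\geq1$. They are finite, convex
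and differentiable, and they increase to $V$. They are admissible because
$V_l^*=V^*+\frac1{2l}\|\cdot\|^2$. The corresponding functions $f_l$ increase to
$f$, and their dual values are at most $d$.

We now define $e$. Call $\sigma\in\bd Y$ \emph{regular} if $\dim N(\cdot)$ is
constant near $\sigma$ on $\bd Y$. Regular points are dense in $\bd Y$: since
$\dim N(\cdot)$ is upper semicontinuous, any point minimizing it on a relatively
open set is regular. For regular $\sigma$ put
\begin{gather*}
T(\sigma):=\{v\mid\ip{z}{A_vz}=0~\forall z\in N(\sigma)\},\quad
T_0(\sigma):=\{v\mid A_vz=0~\forall z\in N(\sigma)\},\\
N_0(\sigma):=\{z\in N(\sigma)\mid\ip{b_v}{z}=0~\forall v\in T_0(\sigma)\},\quad
\kappa(\sigma):=\dim T(\sigma)-\dim T_0(\sigma).
\end{gather*}
We shall see that $\kappa(\sigma)$ is the number of nonzero principal curvatures
of $\bd Y$ at $\sigma$. Note that $N_0(\sigma)=N(\sigma)$ if
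$b_1=\dots=b_m=0$. The \emph{excess} of the system on $\Omega$ is
\[
e:=\inf\{e(\sigma)\mid\sigma\in\Omega\cap\bd Y\text{ regular}\},
\quad\text{where}\quad e(\sigma):=\dim N_0(\sigma)-\kappa(\sigma).
\]
It does not depend on the data. One has $e=\infty$ only in the convex case
$\Omega\subset Y^+$.

To speak about complexity one needs instances of growing size. We take $c=0$ and
couple $k$ copies of the system through the convex function:

\medskip
$(P_k)$ $~~\min$
$F(x^1,\dots,x^k):=\sum_{j=1}^k\left(\frac12\ip{x^j}{A_0x^j}-\ip{b^j}{x^j}\right)
+V\big(q(x^1),\dots,q(x^k)\big)$.
\medskip

\noindent The input consists of $k$, rational loads $b^j\in\R^n$, and a strongly
convex quadratic function $V$ on $\R^{mk}$ with rational coefficients.

Local minimizers are always taken in $\dom f$. The Morse index of a critical
point $x$ is the number of negative eigenvalues of $\nabla^2f(x)$.

\begin{theorem}\label{main}
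\emph{(i)} One has $e\geq2$ if and only if, for every admissible $V$ and all
data, every local minimizer of $f$ is global.

\emph{(ii)} Let $1\leq e<\infty$. Let $V$ be full, of Legendre type, and of class
$C^2$ with $\nabla^2V\succ0$ on $\inte(\dom V)$. Then $e-1$ is the least Morse
index, over all data, of a critical point of $f$ which is not a global minimizer.

\emph{(iii)} If $e\geq1$, then $\inf f=d$ for every admissible $V$ and all data.
If $e\leq0$, then for every full $V$ there are data with $\inf f>d$.

\emph{(iv)} Let $\Omega=\R^m$ and let the system be rational. If $e\geq1$, the
value of $(P_k)$ can be computed within $\varepsilon$ in time polynomial in the
input size and $\log(1/\varepsilon)$. If $e\leq0$, there is $\delta>0$ such that
computing it within $\delta k$ is NP-hard.
\end{theorem}

The theorem follows from Propositions \ref{benign}--\ref{hard} below.

\section{Auxiliary results}

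\begin{proposition}\label{geom}
Let $\sigma\in\bd Y$ be regular, and write $N,N_0,T,T_0$ for the associated spaces.

\emph{(a)} Near $\sigma$, $\bd Y$ is an analytic hypersurface with tangent space
$T$. Let $\nu$ be its inner unit normal at $\sigma$. Then
$\omega(z):=\ip{z}{A_\nu z}$ is positive definite on $N$, and
\begin{equation}\label{par}
q(x+z)=q(x)+q'(x)z+\tfrac12\omega(z)\nu\quad\forall x\in\R^n,~z\in N.
\end{equation}

\emph{(b)} The second fundamental form $\mathrm{II}$ of $\bd Y$ at $\sigma$ has
rank $\kappa(\sigma)$. Moreover, $A_vz\neq0$ for all $v\in T\setminus T_0$ and
$z\in N\setminus\{0\}$.

\emph{(c)} The space $Z(\sigma,x):=\{z\in N\mid q'(x)z\in\R\nu\}$ depends only on
$x+N$, and
\[
\min_{x\in\R^n}\dim Z(\sigma,x)=\max\{e(\sigma),0\}.
\]
\end{proposition}

Proof. (a) For $\tau$ near $\sigma$, the block $E(\tau)$ of $A(\tau)$ on
$N^\perp$ is positive definite. Let $M(\tau)$ be its Schur complement, a
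symmetric operator on $N$ which is analytic in $\tau$. Then $\tau\in Y$ iff
$M(\tau)\succeq0$, and $\dim N(\tau)=\dim\ker M(\tau)$. By regularity, for $\tau$
near $\sigma$ we have $\tau\in\bd Y$ iff $M(\tau)=0$.

The quadratic form of $M'(\sigma)v$ is $z\mapsto\ip{z}{A_vz}$. For
$w:=\sigma^+-\sigma$ it equals $\|z\|_P^2$. Hence, near $\sigma$, the function
$\varphi:=\operatorname{tr}M$ has a positive derivative in the direction $w$. Fix
a small $t_0>0$. For $\tau$ close to $\sigma$, the segment $\tau+[-t_0,t_0]w$
joins a point outside $Y$ to a point of $Y^+$. So it meets $\bd Y$, necessarily
at the only zero of $\varphi$ on it. Thus $\bd Y=\{\varphi=0\}$ near $\sigma$.

Since $M$ vanishes on this hypersurface, $M'(\sigma)$ vanishes on its tangent
space, while $M'(\sigma)w\succ0$. So the tangent space is $T$, and
$\ip{z}{A_vz}=\ip{\nu}{v}\omega(z)$ for $v\in\R^m$, $z\in N$, with $\omega$
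positive definite. This gives (\ref{par}).

(b) Let $v\in T$ and $z\in N$. By polarization, $A_vz\in N^\perp$. Take a curve
$\tau(t)=\sigma+tv+\frac12t^2a+o(t^2)$ in $\bd Y$, so that
$\mathrm{II}(v)=\ip{\nu}{a}$. The coefficient of $t^2$ in the identity
$\ip{z}{M(\tau(t))z}=0$ yields
\[
\mathrm{II}(v)\,\omega(z)=2\ip{A_vz}{E(\sigma)^{-1}A_vz}.
\]
So $\mathrm{II}$ is positive semidefinite, and for each single $z\neq0$ we have
$A_vz=0$ iff $\mathrm{II}(v)=0$. Both assertions follow.

(c) A vector $z\in N$ lies in $Z(\sigma,x)$ iff
$\beta_x(v,z):=\ip{A_vx-b_v}{z}$ vanishes for all $v\in T$. Since
$A_vz\in N^\perp$, this depends only on $x+N$. The conditions with $v\in T_0$ say
that $z\in N_0$. Let $T_1$ be a complement of $T_0$ in $T$, and view $\beta_x$ as
a bilinear form on $T_1\times N_0$. Then
$\dim Z(\sigma,x)=\dim N_0-\operatorname{rank}\beta_x$. We have to show that the
largest rank $\rho$ of these forms is $\min\{\dim T_1,\dim N_0\}$.

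Suppose it is smaller, and is attained at $x$. Then there are nonzero $v\in T_1$
and $z\in N_0$ with $\beta_x(v,\cdot)=0$ and $\beta_x(\cdot,z)=0$. By (b),
$u:=A_vz\neq0$. Choose $\rho$ vectors in each space on which $\beta_x$ has
determinant $\Delta\neq0$ (with $\Delta:=1$ if $\rho=0$), and adjoin $v$ and $z$.
The corresponding determinant of $\beta_{x+tu}$ is $t\|u\|^2\Delta+O(t^2)$. It is
nonzero for small $t\neq0$, which contradicts the choice of $\rho$.
\hfill$\square$

\begin{proposition}\label{out}
Let $\tau\in\cl\Omega\setminus Y$, so that $\mu(\tau)<0$.

\emph{(a)} There is a regular $\sigma\in\Omega\cap\bd Y$ such that $A(\tau)$ is
negative definite on $N(\sigma)$.

\emph{(b)} For every $x\in\R^n$ there is a subspace $W\subset\ker q'(x)$ with
$\dim W\geq e-1$ on which $\ip{z}{A(\tau)z}=\mu(\tau)\|z\|_P^2$.
\end{proposition}

Proof. Put $\mu:=\mu(\tau)$ and
$\overline\sigma:=(\tau+|\mu|\sigma^+)/(1+|\mu|)\in\Omega$. The matrix
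$A(\overline\sigma)=(A(\tau)-\mu P)/(1+|\mu|)$ is positive semidefinite and
singular. So $\overline\sigma\in\bd Y$, and $\ip{z}{A(\tau)z}=\mu\|z\|_P^2$ on
$N(\overline\sigma)$. Take regular points $\sigma_l\to\overline\sigma$ in
$\Omega$. Unit vectors of $N(\sigma_l)$ can accumulate only in
$N(\overline\sigma)$, and so (a) holds with $\sigma:=\sigma_l$ for large $l$.

For (b) we may assume $e\geq2$. The space $Z(\sigma_l,x)$ has dimension at least
$e$, and $q'(x)$ maps it into a line. So $N(\sigma_l)\cap\ker q'(x)$ contains
$e-1$ orthonormal vectors. Their limits along a subsequence span the required
$W$. \hfill$\square$

\begin{proposition}\label{tilt}
Let $V$ be admissible and $\min f$ finite. Suppose that an affine function $\psi$
takes both signs, but not the value $0$, on the set of global minimizers of $f$.
Then a suitable change of the load produces a spurious local minimizer.
\end{proposition}

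Proof. Up to a constant, $f-\varepsilon\psi$ is obtained from $f$ by changing
$b_0$. Let $x^\pm$ be minimizers of $f$ with $\pm\psi(x^\pm)>0$. For
$\varepsilon>0$ let $x_\varepsilon$ minimize $f-\varepsilon\psi$ on
$\{\psi\leq0\}$. Then $f(x_\varepsilon)\leq\min f-\varepsilon\psi(x^-)$. As
$\varepsilon\to0$, the points $x_\varepsilon$ stay bounded and their cluster
points minimize $f$. Hence $\psi(x_\varepsilon)<0$ for small $\varepsilon$, and
$x_\varepsilon$ is a local minimizer of $f-\varepsilon\psi$. Its value is at
least $\min f$, while the value at $x^+$ is smaller than $\min f$.
\hfill$\square$

\section{The case $e\geq2$}

Here the second order information at one point bounds $f$ from below on the
whole space.

\begin{proposition}\label{benign}
Let $e\geq2$ and let $V$ be admissible.

\emph{(i)} If $V$ is twice differentiable near $q(x)$ and
$\nabla^2f(x)\succeq-\lambda P$ with $\lambda\geq0$, then
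\begin{equation}\label{taylor}
f(x')\geq f(x)+\ip{\nabla f(x)}{x'-x}-\tfrac12\lambda\|x'-x\|_P^2
\quad\forall x'\in\R^n.
\end{equation}

\emph{(ii)} Every local minimizer of $f$ is global.
\end{proposition}

Proof. (i) Let $\tau:=\nabla V(q(x))\in\cl\Omega$. If $\tau\in Y$ then
$\mu(\tau)\geq0$. Otherwise take $z\neq0$ in the space $W$ of Proposition
\ref{out}. By (\ref{second}),
$\ip{z}{\nabla^2f(x)z}=\mu(\tau)\|z\|_P^2$. In both cases
$\mu(\tau)\geq-\lambda$, and (\ref{lower}) gives (\ref{taylor}).

(ii) Let $\overline x\in\dom f$ minimize $f$ on a closed ball $B$ centered at
$\overline x$. Let $x_l$ minimize $f_l+\|\cdot-\overline x\|_P^4$ on $B$. Then
\[
f_l(x_l)+\|x_l-\overline x\|_P^4\leq f(\overline x).
\]
Suppose $x_l\to\tilde x$ along a subsequence. The $f_l$ are continuous and
increase to $f$, so $f(\tilde x)\leq\liminf f_l(x_l)$ along it. Since
$f(\overline x)\leq f(\tilde x)$, we get $\tilde x=\overline x$. Thus
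$x_l\to\overline x$ and $f_l(x_l)\to f(\overline x)$.

For large $l$ the point $x_l$ is interior to $B$, whence $\nabla f_l(x_l)\to0$.
Put $\tau_l:=\nabla V_l(q(x_l))\in\cl\Omega$ and
$\lambda_l:=12\|x_l-\overline x\|_P^2$. The Hessian of the quartic term at $x_l$
is at most $\lambda_lP$. So the minimality of $x_l$ and (\ref{second}) give
\[
\ip{z}{A(\tau_l)z}\geq-\lambda_l\|z\|_P^2\quad\forall z\in\ker q'(x_l).
\]
As in (i), Proposition \ref{out}~(b) shows that $\mu(\tau_l)\geq-\lambda_l$. For
any $x'$, inequality (\ref{lower}) applied to $f_l$ now yields
$f(x')\geq f_l(x')\geq f_l(x_l)+o(1)$. Hence $f(x')\geq f(\overline x)$.
\hfill$\square$

\bigskip
Assertion (ii) needs neither differentiability nor a constraint qualification.
Inequality (\ref{taylor}) is its quantitative form. If $x$ lies within
$P$-distance $R$ of a global minimizer, then
\[
f(x)-\min f\leq R\,\|P^{-1/2}\nabla f(x)\|+\tfrac12\lambda R^2 .
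\]
So a local method which finds approximate second order critical points in a
sublevel set solves $(P)$ globally.

\section{The case $e\geq1$}

\begin{proposition}\label{nogap}
Let $e\geq1$.

\emph{(i)} If $V$ is admissible, then $\inf f=d$.

\emph{(ii)} If $\Omega=\R^m$ and the system is rational, the value of $(P_k)$ can
be computed within $\varepsilon$ in time polynomial in the input size and
$\log(1/\varepsilon)$.
\end{proposition}

Proof. (i) Assume first that $V$ is finite and differentiable. Let $x$ be a
global minimizer and $\tau:=\nabla V(q(x))$; then $\nabla_xL(x,\tau)=0$. Suppose
that $\tau\notin Y$. Take $\sigma$ from Proposition \ref{out}~(a) and a nonzero
$z\in Z(\sigma,x)$. Then $\ip{z}{A(\tau)z}<0$, and $q'(x)z=a\nu$ for some
$a\in\R$. If $a=0$, then (\ref{second}) contradicts minimality. If $a\neq0$, put
$t:=-2a/\omega(z)$. By (\ref{par}),
\begin{equation}\label{refl}
q(x+tz)=q(x),\quad\text{whence}\quad
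f(x+tz)-f(x)=\tfrac12t^2\ip{z}{A(\tau)z}<0,
\end{equation}
again a contradiction. So $\tau\in Y$, and $f(x)=D(\tau)\leq d$ by (\ref{eq}) and
(\ref{weak}).

For general $V$ we may assume $d<\infty$. By the case just treated, the
decreasing compact sets $\{f_l\leq d\}$ are nonempty. At a common point of these
sets one has $f\leq d$.

(ii) For $k$ copies, the set $Y$ becomes $Y^k$. A boundary point with two
components in $\bd Y$ is not regular, since moving one of them into $Y^+$ lowers
the corank. So a regular point has exactly one component in $\bd Y$, and this
component is regular, with the same $\dim N_0$ and $\kappa$. Hence the excess is
again $e$.

Let $D$ and $\Xi$ now refer to $(P_k)$. Put
$\hat\sigma:=(\sigma^+,\dots,\sigma^+)$ and $t_0:=D(\hat\sigma)$. By (i), the
value of $(P_k)$ is the maximum of $t$ on the closed convex set
\[
K:=\{(\sigma,t)\mid t_0-1\leq t\leq\Xi(x,\sigma)~\forall x\in\R^{nk}\}.
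\]
Here $V^*$ is a strongly convex quadratic function whose rational coefficients
have polynomial size. So membership of a rational point in $K$ is decided by
testing a rational matrix for positive semidefiniteness. Taking $x=0$ shows that
$K$ lies in a ball whose radius has polynomial size. The formula
$D(\sigma)=-\frac12\ip{b(\sigma)}{A(\sigma)^{-1}b(\sigma)}-V^*(\sigma)$, valid
near $\hat\sigma$, gives a ball inside $K$ with center
$(\hat\sigma,t_0-\frac12)$ and a positive rational radius of polynomial size.
Given two such balls and a membership test, a linear function can be maximized
within $\varepsilon$ in polynomial time \cite[Sect.~4.3]{GLS}. \hfill$\square$

\begin{proposition}\label{sharp}
Let $1\leq e<\infty$ and let $V$ be full.

\emph{(i)} If $e=1$, then $f$ has a spurious local minimizer for suitable data.

\emph{(ii)} Let $V$ be as in Theorem \ref{main}~\emph{(ii)}. Every critical point
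which is not a global minimizer has Morse index at least $e-1$. For suitable data
there is such a point which is nondegenerate and has index $e-1$.
\end{proposition}

Proof. Fix a regular $\sigma\in\Omega$ with $e(\sigma)=e$, and $x^0$ such that
$Z:=Z(\sigma,x^0)$ has dimension $e$. By (\ref{par}),
\begin{equation}\label{shift}
q'(x^0+tz)z=q'(x^0)z+t\omega(z)\nu\quad\forall z\in Z,~t\in\R .
\end{equation}

(i) Here $Z=\R z$. By (\ref{shift}) we may assume that $q'(x^0)z=0$. The set
$K:=\partial V^*(\sigma)$ is nonempty and compact, because
$\sigma\in\inte(\dom V^*)$. Choose $b_0$ with $A(\sigma)x^0=b(\sigma)$. For a
large $t>0$ choose $c$ with $q(x^0+tz)\in K$. By (\ref{par}) and (\ref{eq}), both
points $x^0\pm tz$ minimize $f$. Every minimizer has the form $x^0+w$, where
$w\in N(\sigma)$ and
\[
q'(x^0)w+\tfrac12\left(\omega(w)-t^2\omega(z)\right)\nu\in K-K .
\]
Suppose that $w\perp z$. The component of $q'(x^0)w$ in $T(\sigma)$ is an
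injective linear function of $w\in N(\sigma)\cap z^\perp$. So $w$ is bounded
independently of $t$. For large $t$ the component along $\nu$ then gives a
contradiction. Hence Proposition \ref{tilt} applies with
$\psi(x):=\ip{x-x^0}{z}$.

(ii) Let $x$ be critical and $\tau:=\nabla V(q(x))$. Then
\[
\nabla^2f(x)=A(\tau)+q'(x)^T\nabla^2V(q(x))\,q'(x).
\]
If $x$ is not a global minimizer, then $\tau\notin Y$ by (\ref{lower}). So
$\nabla^2f(x)$ is negative definite on the space $W$ of Proposition \ref{out}.

For the second assertion, (\ref{shift}) allows us to assume that $q'(x^0)$ does
not vanish on $Z$. Then $W_0:=N(\sigma)\cap\ker q'(x^0)$ has dimension $e-1$. For
small $t>0$ put $\tau:=\sigma+t(\sigma-\sigma^+)\in\Omega$, so that
$A(\tau)=(1+t)A(\sigma)-tP$. Choose the data with $A(\tau)x^0=b(\tau)$ and
$q(x^0)=\nabla V^*(\tau)$. Then $x^0$ is critical. The reflection used in
(\ref{refl}) shows that it is not a global minimizer. For some $\gamma>0$
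independent of small $t$,
\[
\nabla^2f(x^0)\succeq\left[A(\sigma)+\gamma\,q'(x^0)^Tq'(x^0)\right]-tP .
\]
The bracket is positive semidefinite with kernel $W_0$. So, for small $t$, the
Hessian has at least $n-e+1$ positive eigenvalues. On $W_0$ its quadratic form is
$-t\|z\|_P^2$, which gives $e-1$ negative ones. \hfill$\square$

\section{The case $e\leq0$}

Throughout this section $\sigma\in\Omega$ is a regular point with
$e(\sigma)\leq0$. We write $N:=N(\sigma)$, and $\Pi$ is the orthogonal projection
onto $T(\sigma)=\nu^\perp$. By Proposition \ref{geom}~(c) we may fix $x^0$ such
that \emph{$\Pi q'(x^0)$ is injective on $N$}. We choose $b_0$ with
$A(\sigma)x^0=b(\sigma)$.

Fix $z\in N\setminus\{0\}$ and put $x^\pm:=x^0\pm z$. By (\ref{par}), the line
through $q(x^+)$ and $q(x^-)$ is
\[
\Lambda:=q(x^0)+\tfrac12\omega(z)\nu+\R\,q'(x^0)z .
\]
It is not parallel to $\nu$. Let $w\in N$ satisfy $q(x^0+w)\in\Lambda$. Applying
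$\Pi$ gives $w=tz$, where $t$ is the parameter on $\Lambda$, and then
$\omega(tz)=\omega(z)$. Therefore
\begin{equation}\label{two}
\{x\in x^0+N\mid q(x)\in\Lambda\}=\{x^+,x^-\}.
\end{equation}

\begin{proposition}\label{gap}
Let $e\leq0$.

\emph{(i)} For every full $V$ there are data with $d<\inf f\leq\infty$.

\emph{(ii)} For some finite admissible $V$ and some data, $f$ has a spurious
local minimizer.
\end{proposition}

Proof. (i) Let $K:=\partial V^*(\sigma)$, a nonempty compact set. For $t>0$
choose $c$ with $q(x^0)+t\nu\in K$. For $\tau\in S^+$ the subgradient inequality
gives
\[
D(\tau)\leq\Xi(x^0,\tau)\leq\Xi(x^0,\sigma)-t\ip{\nu}{\tau-\sigma}\leq D(\sigma).
\]
So $d=D(\sigma)$. If $\inf f=d$, then (\ref{eq}) provides $w\in N$ with
$q'(x^0)w+(\frac12\omega(w)-t)\nu\in K-K$. Applying $\Pi$ bounds $w$
independently of $t$, and so this is impossible for large $t$.

(ii) Take $V(y):=\ip{\sigma}{y}+\gamma\dist(y,\Lambda)$ with a small $\gamma>0$.
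Then
\[
\dom V^*=\{\sigma+u\mid u\perp q'(x^0)z,~\|u\|\leq\gamma\}\subset\Omega .
\]
As $\Lambda$ is not parallel to $\nu$, some such $u$ has $\ip{\nu}{u}>0$. Then
$\sigma+tu\in Y^+$ for small $t>0$, so $V$ is admissible. By (\ref{two}), the
minimizers of $f=L(\cdot,\sigma)+\gamma\dist(q(\cdot),\Lambda)$ are exactly
$x^\pm$. Now apply Proposition \ref{tilt}. \hfill$\square$

\bigskip
We shall use the following result of Berman and Karinski \cite{BK}. There is
$\delta_0>0$ such that it is NP-hard to compute within $\delta_0k$ the size of a
maximum cut of a $3$-regular graph with $k$ vertices.

\begin{proposition}\label{hard}
Let $\Omega=\R^m$ and $e\leq0$. There is $\delta>0$ such that computing the value
of $(P_k)$ within $\delta k$ is NP-hard. This holds already when all the loads
equal one fixed vector and
\begin{equation}\label{graph}
V(y^1,\dots,y^k)=\sum\nolimits_{j=1}^kU_1(y^j)+\sum\nolimits_{ij\in G}U_2(y^i,y^j),
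\end{equation}
where $U_1,U_2$ are fixed and the only input is a $3$-regular graph $G$.
\end{proposition}

Proof. Consider
\[
g(x):=L(x,\sigma)-L(x^0,\sigma)+\dist(q(x),\Lambda)^2
=\tfrac12\ip{x-x^0}{A(\sigma)(x-x^0)}+\dist(q(x),\Lambda)^2 .
\]
It is nonnegative, and by (\ref{two}) its only zeros are $x^\pm$. Let $s$ be the
affine function on $\R^m$ which is constant on the hyperplanes orthogonal to
$\Lambda$ and satisfies $s(q(x^\pm))=\pm1$. Below, $C$ denotes constants
depending only on the objects fixed so far. We claim that
\begin{equation}\label{growth}
\|x\|^2+\|q(x)\|\leq C(1+g(x)),\qquad
\|q(x)\|^2\leq C\left(1+g(x)+s(q(x))^2\right).
\end{equation}

The second inequality is clear. For the first, write $x=x^0+w+u$ with $w\in N$
and $u\in N^\perp$. Then $\|u\|^2\leq Cg(x)$. By (\ref{par}), the part of $q(x)$
which is quadratic in $w$ is parallel to $\nu$. Hence
$\|\Pi q(x)\|\leq C(1+\|u\|)(1+\|x\|)$. Since $\Lambda$ is not parallel to $\nu$,
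one has $\|y\|\leq C(1+\|\Pi y\|+\dist(y,\Lambda))$ for all $y$. Therefore
\[
\|q(x)\|\leq C\sqrt{1+g(x)}\,(1+\|x\|).
\]
On the other hand, $L(x,\sigma^+)=L(x,\sigma)+\ip{\sigma^+-\sigma}{q(x)}$ is
strongly convex in $x$, whence $\|x\|^2\leq C(1+g(x)+\|q(x)\|)$. These two bounds
give (\ref{growth}).

Put $\theta:=\delta_0/4$ and $\rho(x):=\big||s(q(x))|-1\big|$. On the closed set
$\{\rho\geq\theta\}$, the coercive function $g$ is bounded away from $0$, and
$\rho\leq C(1+g)$. So there is $\eta\in(0,1]$ with
\begin{equation}\label{eta}
14\eta\,\rho(x)\leq g(x)+14\eta\theta\quad\forall x\in\R^n .
\end{equation}

Let $G$ be a $3$-regular graph on $\overline{1,k}$, and let $u(G)\leq3k/2$ be the
least number of edges left uncut by a cut of $G$. Define
\[
B(t):=\sum\nolimits_{ij\in G}(t_i+t_j)^2+\sum\nolimits_jt_j^2,\qquad
F:=\sum\nolimits_jg(x^j)+\eta B\big(s(q(x^1)),\dots,s(q(x^k))\big).
\]
At $t\in\{\pm1\}^k$, the value $B(t)$ is $k$ plus four times the number of uncut
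edges, and $|\partial B/\partial t_j|\leq14$. Taking $x^j\in\{x^\pm\}$ gives
$\min F\leq\eta(k+4u(G))$. For arbitrary $x^j$, let $t_j\in\{\pm1\}$ be nearest
to $s(q(x^j))$. The convexity of $B$ and (\ref{eta}) give
\[
F\geq\sum\nolimits_jg(x^j)+\eta B(t)-14\eta\sum\nolimits_j\rho(x^j)
\geq\eta B(t)-14\eta\theta k .
\]
Hence
\begin{equation}\label{cut}
k+4u(G)-14\theta k\leq\eta^{-1}\min F\leq k+4u(G)\leq7k .
\end{equation}

The function $F$ has the form required in $(P_k)$ and (\ref{graph}), with
$b^j=b_0$ and
\[
U_1(y):=\ip{\sigma}{y}+\dist(y,\Lambda)^2+\eta s(y)^2-L(x^0,\sigma),\qquad
U_2(y,y'):=\eta\,(s(y)+s(y'))^2 .
\]
Here $U_1$ is strongly convex and $U_2$ is convex. It remains to make the
coefficients rational. Replace those of $b_0$, $U_1$ and $\sqrt\eta\,s$ by
rational numbers within $\zeta$ of them. For small $\zeta$ the convexity
properties persist. By (\ref{growth}), the new function $\widetilde F$ satisfies
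\[
|\widetilde F-F|\leq C\zeta\sum\nolimits_j\left(1+\|x^j\|^2+\|q(x^j)\|^2\right)
\leq C\zeta\,(k+F/\eta).
\]
Since $\min F\leq7\eta k$, we can fix $\zeta$, independently of $G$, such that
$|\min\widetilde F-\min F|\leq\eta\theta k$. By (\ref{cut}), an estimate of
$\min\widetilde F$ within $\eta\theta k$ determines $u(G)$ within
$4\theta k=\delta_0k$. So $\delta:=\eta\theta$ has the required property.
\hfill$\square$

\section{Relations with previous results}\label{rel}

Several of the papers on CDT examined in \cite[Sect.~6]{Zal}, among them Gao and
Wu's \cite{GW}, take $b_1=\dots=b_m=0$. In that setting the excess can be read
off a determinant.

\begin{corollary}\label{det}
Let $b_1=\dots=b_m=0$. Write $\det A(\sigma)=\gamma\prod_jh_j(\sigma)^{r_j}$ with
pairwise non-proportional irreducible real polynomials $h_j$. Call $j$ active if
$h_j$ vanishes on a nonempty relatively open subset of $\Omega\cap\bd Y$. For
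such $j$, let $\kappa_j$ be the largest rank of the form $\nabla^2h_j$ restricted
to $(\nabla h_j)^\perp$, over the real zeros of $h_j$ with $\nabla h_j\neq0$.
Then
\[
e=\inf\{r_j-\kappa_j\mid j\text{ active}\}.
\]
\end{corollary}

Proof. The common real zeros of $h_j$ and of a polynomial not divisible by $h_j$
form a set of dimension at most $m-2$. So there is a dense relatively open subset
of the regular points of $\Omega$ at which exactly one $h_j$ vanishes and
$\nabla h_j\neq0$. The indices occurring there are the active ones. This subset
suffices for computing $e$: on the regular points, $\dim N(\cdot)$ is locally
constant and $\kappa$ is lower semicontinuous.

Near a point $\sigma$ of this subset, the Schur complement from the proof of
Proposition \ref{geom} is $h_j$ times an invertible analytic matrix. So
$\dim N(\sigma)=r_j$. The form $\mathrm{II}$ is a nonzero multiple of the
restricted Hessian of $h_j$, and so $\kappa(\sigma)\leq\kappa_j$. The Hessian
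bordered by $\nabla h_j$ has rank greater by $2$ than the restricted one. Some
minor of order $\kappa_j+2$ of it is therefore not divisible by $h_j$. Hence
$\kappa=\kappa_j$ at points arbitrarily close to $\sigma$. \hfill$\square$

\bigskip
Replacing each $A_i$ by $I_p\otimes A_i$ multiplies $r_j$ by $p$ and keeps
$\kappa_j$. So, in this setting, \emph{if $p$ columns rule out duality gaps for
all admissible $V$ and all data, then $p+1$ columns rule out spurious local
minimizers}.

The strong form of the triality theorem in \cite{GW} concerns $m=n$. Its
double-min part describes local minimizers $x$ whose multiplier satisfies
$A(\sigma)\prec0$. By \cite[Prop.~9~(ii)]{Zal}, $q'(x)$ is invertible at such a
point. The next result shows that systems having such points are either
decoupled or, by Theorem \ref{main}~(iv), NP-hard.

\begin{corollary}\label{diag}
Let $m=n$, $\Omega=\R^n$ and $b_1=\dots=b_m=0$, and suppose that $q'$ is
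invertible somewhere. Then $e\geq1$ if and only if $A_0,\dots,A_m$ are
simultaneously diagonalizable by congruence.
\end{corollary}

Proof. For diagonal matrices $Y$ is a polyhedron, so $\kappa=0$ and $e\geq1$.

Conversely, let $e\geq1$. By Sard's theorem there is $x$ such that $q(x)$ is a
regular value of $q$. Its fiber is a discrete algebraic set, hence finite. For
regular $\sigma$, the reflection in (\ref{refl}) gives $x'\neq x$ in this fiber
with $x'-x\in N(\sigma)$. So $\bd Y$ is covered by finitely many supporting
hyperplanes $\{\tau\mid\ip{x'-x}{A(\tau)(x'-x)}=0\}$, and $Y$ is a polyhedron. A
line in $Y$ with direction $v$ would give $A_v=0$ and $v^Tq'(x)=0$. So $Y$
contains no line, and it has at least $n$ facets.

Let $\lambda_1,\dots,\lambda_n$ be affine functions vanishing on $n$ distinct
facets, with $\lambda_j(\sigma^+)=1$. Take a nonzero $z_j$ in the kernel at a
regular point inside the $j$th facet. There $T_0=T$, so
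$A(\tau)z_j=\lambda_j(\tau)Pz_j$ for all $\tau$. By symmetry,
$(\lambda_i-\lambda_j)\ip{z_i}{Pz_j}=0$. So the $z_j$ form a $P$-orthogonal
basis, which diagonalizes every $A(\tau)$. \hfill$\square$

\bigskip
For $m=1$, the excess is the least corank at an endpoint of $Y$ in $\Omega$, and
so $e\geq1$. This is the classical exactness of the generalized trust region
problem \cite{More}, from whose theory the reflection (\ref{refl}) is borrowed.
Mart\'{\i}nez \cite{Mar} showed that the trust region problem has no spurious
local minimizer if the least eigenvalue is multiple. Theorem \ref{main}~(i)
extends this to any number of quadratic functions and adds the converse. Part
(ii) continues the dimension counts of Voisei and Z\u{a}linescu \cite{VZ} and of
\cite[Prop.~9]{Zal}, which concern $A(\sigma)\prec0$.

The closest work to part (iii) is that of Wang and K{\i}l{\i}n\c{c}-Karzan
\cite{WK1,WK2}. For one quadratically constrained program, and under a facial
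exposedness assumption, they characterize the exactness of the semidefinite
description of the convex hull by the existence of ``rounding directions''. Our
spaces $Z(\sigma,x)$ are essentially these directions at regular points.
Proposition \ref{geom} computes their least dimension.

One always has $e(\sigma)\geq\dim N(\sigma)-(m-1)$. For matrices
$I_p\otimes A_i$ this recovers the sufficient condition $p\geq m$ for exactness
of Beck \cite{Beck} and \cite{WK2}. It also excludes spurious local minimizers
for $p\geq m+1$, by a count of kernel directions familiar from Burer--Monteiro
factorizations (see \cite{BVB}). The exact threshold can be much lower than $m$.
In both examples below, $A_0=0$ and $\Omega=\R^m$.

\begin{example}
Let $x\in\R^{k_1}\otimes\dots\otimes\R^{k_s}\otimes\R^p$, and let $q(x)$ list the
Gram matrices of the first $s$ flattenings of $x$. So
$m=\sum_jk_j(k_j+1)/2$. Then $A(\sigma)=\sum_jH_j$, where $H_j$ is an arbitrary
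symmetric operator acting on the $j$th factor. At a regular point the least
eigenvalue of each $H_j$ is simple, with eigenvector $u_j$, and
$N(\sigma)=u_1\otimes\dots\otimes u_s\otimes\R^p$. The restrictions
$A_v|_{N(\sigma)}$ form a space of dimension $1+\sum_j(k_j-1)$. Hence
\[
e=p-\sum\nolimits_j(k_j-1).
\]
\end{example}

\begin{example}
Consider a bar framework in $\R^p$ on a $2$-connected graph with $k\geq3$ joints,
one of them fixed at $0$. Let $q_{ij}(x):=\frac12\|x_i-x_j\|^2+c_{ij}$ for each
bar. Then $e=p-k+2$. So in $\R^3$ the three cases occur for $k=3$, $k=4$ and
$k\geq5$, respectively.

Indeed, $A(\sigma)=I_p\otimes L_\sigma$, where $L_\sigma$ is the reduced weighted
Laplacian, of order $k-1$. Its determinant is affine in each variable, hence
square-free. So $\dim N(\sigma)=p$ and $\kappa(\sigma)\leq k-2$ at regular
points. To get equality, fix a bar $ab$. Give the joints distinct heights $z_i$,
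least at $a$ and greatest at $b$, such that every other joint has a lower and a
higher neighbor \cite{LEC}; we may take height $0$ at the fixed joint. Every bar
other than $ab$ lies on an ascending path from $a$ to $b$. Sum unit flows along
these paths, return the total through $ab$, and divide by the height differences.
This gives weights $\sigma$ with $L_\sigma z=0$, of which only $\sigma_{ab}$ is
not positive. Being a positive definite matrix minus one of rank one, $L_\sigma$
is positive semidefinite of corank one, and so $\sigma$ is regular. The vectors
$L_vz$ fill $\R^{k-1}$, whence $\kappa(\sigma)=k-2$.
\end{example}

For general smooth parametrizations, Levin, Kileel and Boumal \cite{LKB} relate
the preservation of local minimizers to openness of the parametrization. We know
of no earlier numerical criterion which is necessary and sufficient for quadratic
systems. Part (iv) has a discrete counterpart in the theorem of Thapper and
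\v{Z}ivn\'{y} \cite{TZ}, by which a finite-valued constraint language is either
solved by its basic linear relaxation or NP-hard. Deriving hardness from a
nonconvex relation by isolating two points of a line is an idea used by Bodirsky,
Jonsson and von Oertzen \cite{BJO}. The maximal rank argument in Proposition
\ref{geom}~(c) goes back to Flanders \cite{Fla}.

Our negative results concern classes. When $e\leq0$, particular loads may still
give no duality gap; see \cite{CD} for sign conditions leading to hidden
convexity. We do not treat systems with $\Omega\cap Y^+=\emptyset$. We also leave
open the analogue of Theorem \ref{main}~(i) for integration.

\medskip
\textbf{Open problem.} Let $e\geq2$ and let $V$ be admissible. Is
$\int_{\R^n}\exp(-f(x))\,dx$ a log-concave function of $c$ for every load? For
$e=\infty$ this follows from Pr\'{e}kopa's theorem.

\section{Conclusions}

-- We characterized the quadratic systems which have no spurious local minimizer
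for any load and any admissible convex $V$: they are those with $e\geq2$. For
them the global inequality (\ref{taylor}) holds.

-- For $1\leq e<\infty$ we showed that the least Morse index of a non-optimal
critical point is exactly $e-1$.

-- We proved a form of Gao's conjecture on NP-hardness. The class $(P_k)$ is
solved by the canonical dual if $e\geq1$, and it is NP-hard to approximate
otherwise.

-- For $q$ without linear terms we expressed $e$ through the factors of
$\det A(\sigma)$. If moreover $m=n$ and double-min points occur, the canonical
dual solves the whole class only for simultaneously diagonalizable systems.

\end{document}
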